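# Almost exponential inapproximability of universal automata consistent with a sample, unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a small universal automaton that is consistent with a sample of size $N$ over two letters. Memorizing the positive examples takes $2^{O(\sqrt N)}$ states. We prove that it is NP-hard to distinguish samples for which $N^\delta$ states suffice from samples that require $2^{N^{1/(\log\log N)^C}}$ states. Here $\delta>0$ is arbitrary and $C$ is an absolute constant. Björklund, Fernau and Kasprzik conjectured that universal automata are polynomially characterizable in the sense of de la Higuera. We refute this, and show that the conjecture becomes equivalent to P = NP if the running time may also depend polynomially on the size of the target.

## 1. Introduction

**Grammatical Inference**

A basic task of an inference algorithm is to produce a description that agrees with the data it has seen. For deterministic finite automata (DFA), a hypothesis of polynomial size is always at hand, since the prefix tree of the sample will do. In this paper we show that the *universal automaton* (UA) of a regular language behaves very differently. Even if the sample comes from a small UA, an efficient learner cannot in general find a consistent UA of polynomial size, or of anything close to it, unless P = NP.

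**Learning Models**

In the *minimally adequate teacher* (MAT) model of Angluin (1987), the learner asks membership and equivalence queries. In the model of de la Higuera (1997), it receives a sample of positive and negative examples. A class of descriptions is *polynomially characterizable* if some algorithm meets two requirements. It returns a consistent description for every sample in polynomial time. Moreover, every target has a *characteristic sample* of polynomial size whose presence in the input makes the algorithm return that target. DFA are efficiently learnable in both models (Angluin, 1987; Oncina and García, 1992).

**Learning Objects**

The states of the UA of a language $L$ are the maximal pairs $\langle X,Y\rangle$ with $XY\subseteq L$; see Lombardy and Sakarovitch (2008). Björklund et al. (ms.) present a MAT learner whose hypotheses are UA, with a cubic bound on the number of equivalence queries. In their Section 6.2, they conjecture that UA are also polynomially characterizable, and suggest that this would explain their result.

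**Motivation and Results**

We ask how far efficient inference of UA extends once the teacher is removed. Let $\mathrm{opt}(S)$ be the least number of states of a UA consistent with a sample $S$ of size $N$.

Taken literally, the conjecture fails for a simple reason: $\mathrm{opt}(S)$ can be superpolynomial in $N$ (Proposition 5). Such samples only arise from large targets, however. The substantial question is whether time polynomial in $N+\mathrm{opt}(S)$ is enough. We prove two lower bounds, both over two letters and with a single negative example.

- For every $\gamma\in(0,1)$, no polynomial-time algorithm distinguishes $\mathrm{opt}(S)\le m$ from $\mathrm{opt}(S)\ge 2^{m^{1-\gamma}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$ (Theorem 6).
- There is a constant $C$ such that, for every $\delta>0$, it is NP-hard to distinguish $\mathrm{opt}(S)\le N^\delta$ from $\mathrm{opt}(S)\ge 2^{N^{1/(\log\log N)^C}}$ (Theorem 17).

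The first proof is elementary. The second bound is our main result and uses the PCP theorem of Dinur et al. (2015). It implies that the relaxed conjecture holds if and only if P = NP (Corollary 18).

The closest earlier results concern DFA and nondeterministic automata (Pitt and Warmuth, 1993; Chalermsook et al., 2014), for which the gap can never exceed $O(N)$. We know of no earlier inapproximability result for consistent UA.

## 2. Preliminaries

Throughout, $\Sigma=\{a,b\}$, the empty word is $\varepsilon$, and logarithms are binary.

### 2.1. Factors and Universal Automata

A *residual* of $L\subseteq\Sigma^*$ is a set $u^{-1}L=\{v\mid uv\in L\}$. Symmetrically, $Lv^{-1}=\{u\mid uv\in L\}$. A *factor* of $L$ is a pair $\langle X,Y\rangle$ of languages that is maximal subject to $XY\subseteq L$. We write $\mathit{fac}(L)$ for the set of factors, including the at most two that have an empty side.

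Either side of a factor determines the other. The right sides are exactly the intersections of residuals, and the left sides are exactly the intersections of sets $Lv^{-1}$. The empty intersection is $\Sigma^*$.

The universal automaton $\mathcal U_L$ has state set $\mathit{fac}(L)$. A state $\langle X,Y\rangle$ is initial if $\varepsilon\in X$ and accepting if $X\subseteq L$. It has a transition on a letter $x$ to $\langle X',Y'\rangle$ if $Xx\subseteq X'$. The following facts are standard; compare Lombardy and Sakarovitch (2008).

**Lemma 1** *Let $L$ be regular.*

1. *There are at most $|\mathit{fac}(L)|$ residuals, and at most $|\mathit{fac}(L)|$ sets $Lv^{-1}$.*
2. *Given a DFA for $L$ with $D$ states and a number $n$, one can, in time polynomial in $D+n$, either construct $\mathcal U_L$ or establish that $|\mathit{fac}(L)|>n$.*

**Proof** Each set in the first claim is a side of a factor.

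For the second claim, remove unreachable states. The *column* of a word $v$ is the set of states from which $v$ is accepted. All columns arise from the set of accepting states by repeatedly taking preimages under letters. The intersections of columns correspond bijectively to the left sides of factors. We generate these sets one by one and stop if more than $n$ appear. Otherwise we read off $\mathcal U_L$ from them. ■

**Remark 2** *By Lemma 1, a UA is never smaller than the minimal DFA, apart from conventions about empty sides. Hence Theorem 1 of Björklund et al. (ms.), which asserts an exponential saving, cannot hold as stated. We do not use it.*

### 2.2. Samples and Crowns

A *sample* $S=(S_+,S_-)$ is a pair of disjoint finite languages. Its *size* is $N=\sum_{w\in S_+\cup S_-}(|w|+1)$. A language $L$ is *consistent* with $S$ if $S_+\subseteq L$ and $S_-\cap L=\emptyset$. Thus $\mathrm{opt}(S)$ is the minimum of $|\mathit{fac}(L)|$ over all consistent $L$.

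**Definition 3 (Crown)** *A* crown of order $m$ *in $L$ consists of pairs of words $(u_1,v_1),\dots,(u_m,v_m)$ such that $u_iv_j\in L$ if and only if $i\ne j$.*

A crown is a fooling set for the complement of $L$ (Glaister and Shallit, 1996). In formal concept analysis it is called a contranominal scale, and the next lemma is well known there; see Albano and Chornomaz (2017) for sharp bounds.

**Lemma 4** *If $L$ has a crown of order $m$, then $|\mathit{fac}(L)|\ge2^m$. If $L$ has $D$ residuals and no crown of order $m$, then $|\mathit{fac}(L)|\le(D+1)^{m-1}$.*

**Proof** In a crown, $\bigcap_{i\in I}u_i^{-1}L$ contains $v_j$ exactly when $j\notin I$. So these $2^m$ intersections are distinct.

For the second claim, write any intersection of residuals as $\bigcap_{i=1}^ru_i^{-1}L$ with no redundant term. For each $j$, some word $v_j$ lies in all terms except the $j$th. This gives a crown of order $r$, so $r<m$. ■

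We can now bound the largest possible value of $\mathrm{opt}(S)$.

**Proposition 5** *For every sample of size $N$, the finite language $S_+$ has at most $(N+1)2^{\sqrt N}+1$ factors. There are arbitrarily large samples with $\mathrm{opt}(S)\ge2^{\Omega(N^{1/3})}$.*

**Proof** There are at most $N$ pairs $(u,v)$ with $uv\in S_+$. Call $u$ *heavy* if $|u^{-1}S_+|>\sqrt N$. At most $\sqrt N$ words are heavy, so at most $2^{\sqrt N}$ factors have only heavy words on the left. In every other factor, the right side is empty or is a subset of one of at most $N$ residuals of size at most $\sqrt N$.

For the second claim, take the words $a^iba^j$ with $1\le i,j\le m$, labelled positive exactly when $i\ne j$. The size is $O(m^3)$, and every consistent language has a crown of order $m$. ■

### 2.3. A First Gap

Both of our reductions use the following reading of Definition 3. Suppose that $L$ has no crown of order $s$, and that $u_1v_1,\dots,u_sv_s\notin L$. Then some *crossover* $u_iv_j$ with $i\neq j$ is also outside $L$. The words $u_iv_i$ need not be distinct. In this way a single negative example forces further words out of the language.

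**Theorem 6** *Let $0<\gamma<1$. In time $n^{O(\log n)}$, a 3-CNF formula $\varphi$ with $n$ variables can be transformed into a number $m$ and a sample $S$ with one negative example, such that $\mathrm{opt}(S)\le m$ if $\varphi$ is satisfiable, and $\mathrm{opt}(S)\ge2^{m^{1-\gamma}}$ otherwise.*

**Proof** Let $s=2^\ell$ be the least power of two with $s^\gamma\ge4n$, and let $m=4ns$. Then $s\geq 8$ and $s\ge m^{1-\gamma}$.

Consider words in $(a^*b)^{2n}$. The blocks in positions $i$ and $n+i$ both refer to the variable $x_i$. A block $a^jb$ *asserts* that its variable is 1 if $j>s$, and that it is 0 if $j<s$. If $j=s$, the block is *neutral*.

The negative example is $(a^sb)^{2n}$. The positive examples are the words that satisfy the following three conditions.

- Every block $a^jb$ has $0<j<2s$.
- At most $6\ell$ blocks are not neutral.
- The assertions contradict each other or falsify a clause.

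There are at most $(4ns+1)^{6\ell}=n^{O(\log n)}$ such words.

Suppose that $\varphi$ has a satisfying assignment. Let $L$ consist of the words in $(a^*b)^{2n}$ that make an assertion which is false under this assignment. Then $L$ is consistent. Consider the prefixes with exactly $i<2n$ letters $b$. The residual of such a prefix depends only on whether a completed block is false, and on the number of trailing letters $a$, capped at $s+1$. These at most $s+3$ residuals form a chain under inclusion. Residuals for different $i$ are disjoint, and the only others are $\{\varepsilon\}$ and $\emptyset$. Hence $|\mathit{fac}(L)|\le2n(s+3)+3\le m$.

Now let $\varphi$ be unsatisfiable, and suppose that a consistent $L$ has no crown of order $s$. Say that a partial assignment $\pi$ *survives* if some word outside $L$, with all exponents strictly between $0$ and $2s$, asserts exactly $\pi$ in each of its two halves. The empty assignment survives. A surviving assignment to at most $3\ell$ variables falsifies no clause.

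A surviving $\pi$ on fewer than $3\ell$ variables has a surviving extension to any one further variable $x_i$. To see this, cut its word after $1,2,\dots,s$ letters of block $i$. Some crossover is outside $L$, and it differs from the original word only in that block $i$ is no longer neutral. Do the same with block $n+i$. The two new assertions agree, since the result is not a positive example.

Next let $\pi$ survive and assign at most $3\ell-3$ variables. For each unassigned variable, choose a value that gives a surviving extension by this one variable. Together with $\pi$, these values form a total assignment, which falsifies some clause. Extend $\pi$ step by step to the variables of this clause. The surviving result does not falsify the clause, so it contradicts one of the chosen one-variable extensions. Thus $\pi$ has two contradictory surviving extensions, each by at most three variables.

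Repeating this $\ell$ times gives $s$ pairwise contradictory surviving assignments, each on at most $3\ell$ variables. Cut their words after block $n$. All crossovers are positive examples, so we have a crown of order $s$ after all. Lemma 4 now gives $\mathrm{opt}(S)\ge2^s$. ■

The doubling argument is in the spirit of the elementary gap theorem of Barto and Kozik (2022). This construction makes $\Theta(\log s)$ successive choices, each of which multiplies the size of the sample by at least $s$. For a lower bound that is almost exponential in $N$, we need far fewer rounds.

## 3. Networks of rules

In this section we set words aside and describe abstractly what crossovers can enforce. A node may be thought of as a statement about a hidden string.

**Definition 7 (Network)** *A* network *has a finite set $V$ of nodes, each with a* level *in $\mathbb N$. It has a start node $\top$ of level 0, a set $F\subseteq V\setminus\{\top\}$ of* forbidden *nodes, and finitely many rules of two kinds.*

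- *A* split $(\nu;\nu_0,\nu_1)$ *consists of a node $\nu$ and two distinct nodes one level above $\nu$.*
- *A* join *consists of a set $K$ of at least two nodes of equal level and, for every ordered pair of distinct $\nu,\nu'\in K$, a node $\nu\circ\nu'$ one level above them. Different pairs receive different nodes.*

**Definition 8 (Models)** *Let $M\subseteq V\setminus F$ contain $\top$. Suppose that, for every split $(\nu;\nu_0,\nu_1)$ with $\nu\in M$, the set $M$ contains $\nu_0$ or $\nu_1$.*

- *$M$ is a* model *if, in every join, $\nu\circ\nu'\in M$ holds exactly when $\nu,\nu'\in M$.*
- *$M$ is an* $s$-weak model *if, in every join, any $s$ distinct nodes of $K\cap M$ include two nodes $\nu\ne\nu'$ with $\nu\circ\nu'\in M$.*

We want to force a weak model to select a $k$-bit string within few levels. A split contributes one bit. A join can double the number of bits, but we have no control over which two nodes are combined. We therefore arrange that any two of them nearly determine the string, using the usual bound on the roots of a polynomial.

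Fix an integer $\lambda\ge1$, and put $\ell=2^\lambda$ and $s=2^\ell$.

**Lemma 9** *For every $m\geq 1$ there are $s$ maps $h_\sigma:\{0,1\}^{2m}\to\{0,1\}^m$, indexed by $\sigma\in\{0,1\}^\ell$, with the following property. For $\sigma\ne\sigma'$ and any $y,y'$, at most $\ell$ strings $x$ satisfy both $h_\sigma(x)=y$ and $h_{\sigma'}(x)=y'$.*

**Proof** Identify $\{0,1\}^m$ with the field of $2^m$ elements. Write $x=(\xi,\eta)$ and put
$$h_\sigma(\xi,\eta)=\eta+\sum_{i=1}^{\ell}\sigma_i\xi^i .$$
Subtracting the two equations shows that $\xi$ is a root of a nonconstant polynomial of degree at most $\ell$. Each such $\xi$ determines $\eta$. ■

We define networks $\mathcal R_0,\mathcal R_1,\dots$ without forbidden nodes. The network $\mathcal R_j$ has one *output node* for each string of length $m_j=\lambda2^j$. To *attach a tree* to a node $\nu$ with $\ell$ given leaves means to add a complete binary tree of splits of depth $\lambda$, with root $\nu$, these leaves, and new nodes in between.

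The network $\mathcal R_0$ consists of a tree attached to $\top$, whose leaves are the $2^\lambda$ outputs. We build $\mathcal R_{j+1}$ in three steps.

1. Take $s$ copies of $\mathcal R_j$, indexed by $\sigma\in\{0,1\}^\ell$, which share only $\top$. Write $(\sigma,y)$ for output $y$ of copy $\sigma$.
2. Add one join on all nodes $(\sigma,y)$, with new nodes for its pairs. Add a new output for each $x\in\{0,1\}^{m_{j+1}}$.
3. For each node $(\sigma,y)\circ(\sigma',y')$ with $\sigma\ne\sigma'$, choose exactly $\ell$ new outputs that include every $x$ with $h_\sigma(x)=y$ and $h_{\sigma'}(x)=y'$. Attach a tree with these leaves to the node.

The choice in step 3 is possible by Lemma 9 and because $2^{m_{j+1}}\ge\ell$. The outputs of $\mathcal R_j$ have level $\lambda+j(\lambda+1)$.

**Lemma 10** *For every $x\in\{0,1\}^{m_j}$, the network $\mathcal R_j$ has a model whose only output is $x$. Every $s$-weak model of $\mathcal R_j$ contains an output.*

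**Proof** Both claims are clear for $j=0$. Assume them for $\mathcal R_j$.

Given $x$ of length $m_{j+1}$, take in each copy $\sigma$ a model whose only output is $h_\sigma(x)$. Add all nodes $(\sigma,h_\sigma(x))\circ(\sigma',h_{\sigma'}(x))$ with $\sigma\ne\sigma'$. Each of their trees has $x$ as a leaf, and we add the path to this leaf. The result is the required model.

An $s$-weak model of $\mathcal R_{j+1}$ restricts to an $s$-weak model of each copy. It therefore contains an output of each of the $s$ copies. By the join condition, it contains a node $(\sigma,y)\circ(\sigma',y')$ with $\sigma\ne\sigma'$. Following the splits from this node leads to an output. ■

## 4. Properties of consistent languages

We now translate a network into a sample. Fix a network with at least one rule, an integer $s\ge2$, and an integer $d$ that is at least the largest level.

We give each rule its own *ports*. A split $(\nu;\nu_0,\nu_1)$ receives $s$ ports, all *owned* by $\nu$. A join receives one port for each $\nu\in K$, owned by $\nu$. All ports together are numbered $1,\dots,P$.

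A *move* is an ordered pair $(\alpha,\beta)$ of distinct ports of the same rule. It starts at the owner of $\alpha$. In a split, it ends at $\nu_0$ if $\alpha<\beta$, and at $\nu_1$ if $\alpha>\beta$. In a join, it ends at $\nu\circ\nu'$, where $\nu$ owns $\alpha$ and $\nu'$ owns $\beta$. A *route* is a possibly empty sequence of consecutive moves from $\top$. Its length equals the level of its end node.

Ports will serve as cutting positions. To exclude accidental coincidences, we use the standard power-sum construction of a generalized Sidon set. Put
$$B=4P^4+1,\qquad g(\alpha)=\alpha+\alpha^2B+\alpha^3B^2+\alpha^4B^3,\qquad T=g(P).$$
Let $e_\alpha$ be the unit vectors of $\mathbb Z^P$, and extend $g$ linearly by $g(e_\alpha)=g(\alpha)$. The *norm* of a vector is the sum of the absolute values of its coordinates.

**Lemma 11** *If $w\in\mathbb Z^P$ has coordinate sum 0, has norm at most 8, and satisfies $g(w)=0$, then $w=0$.*

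**Proof** For $1\le i\le4$, the sum $\sum_\alpha w_\alpha\alpha^i$ has absolute value less than $B$. Reducing $g(w)=0$ repeatedly modulo $B$ shows that all four sums vanish. The positive and negative parts of $w$ are thus multisets of the same size, at most four, with the same first four power sums. By Newton's identities they are equal. Since their supports are disjoint, both are empty. ■

The *value* of a move $(\alpha,\beta)$ is $g(\alpha)-g(\beta)$. By Lemma 11, the value is nonzero and determines the move. For $|z|<T$, let $[z]$ denote the block $a^{T+z}b$.

**Definition 12 (Sample of a network)** *The word of a route with values $z_1,\dots,z_r$ is $[z_1]\cdots[z_r][0]^{d-r}$. The* sample of the network *has the single negative example $[0]^d$. Its positive examples are the words of the routes that end in $F$.*

**Example 1** *Take a single split $(\top;\nu_0,\nu_1)$ and $d=1$. Let $u_\alpha=a^{g(\alpha)}$ and $v_\beta=a^{T-g(\beta)}b$. In the table of the words $u_\alpha v_\beta$, every diagonal entry is the negative example. The entries above the diagonal lead to $\nu_0$, and those below it lead to $\nu_1$. If both nodes are forbidden, the table is a crown of order $s$. If only $\nu_0$ is forbidden, it can be filled in as a triangular table, which has no crown of order two.*

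**Lemma 13** *If a language $L$ is consistent with the sample and has no crown of order $s$, then the network has an $s$-weak model.*

**Proof** Let $M$ be the set of end nodes of routes whose words are outside $L$. By consistency, $\top\in M$ and $M\cap F=\emptyset$.

Take $s$ distinct ports $\alpha_1,\dots,\alpha_s$ of one rule whose owners lie in $M$. These owners have a common level $r<d$. For each $i$, choose a route to the owner of $\alpha_i$ whose word $w_i[0]^{d-r}$ is outside $L$. Cut this word into
$$u_i=w_i\,a^{g(\alpha_i)}\qquad\text{and}\qquad v_i=a^{T-g(\alpha_i)}b\,[0]^{d-r-1}.$$
Some crossover $u_iv_j$ with $i\ne j$ is outside $L$. It is the word of the $i$th route followed by the move $(\alpha_i,\alpha_j)$, so this move ends in $M$. For a split and for a join alike, this is what Definition 8 requires. ■

The other direction takes more work. From a model we must construct a consistent language that has no large crown anywhere, including at cuts that the reduction never uses.

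Define a partial function $\mathit{step}$ on pairs of a node and an integer. We set $\mathit{step}(\nu,0)=\nu$. If $z$ is the value of a move starting at $\nu$, then $\mathit{step}(\nu,z)$ is the end of that move. In all other cases it is undefined.

For a model $M$, let $L_M$ consist of all words $[z_1]\cdots[z_r]$, with $r$ arbitrary, such that the steps $z_1,\dots,z_r$ lead from $\top$ to a node **outside** $M$. This language is consistent with the sample. A DFA for it only needs the current node and a counter below $2T$, so $L_M$ has at most $2T|V|+1$ residuals.

**Lemma 14** *If $M$ is a model, then $L_M$ has no crown of order 8.*

**Proof** Suppose that it has one. At most one of its suffixes is empty, so we may keep seven pairs $(u_i,v_i)$, $1\le i\le7$, with $v_i\ne\varepsilon$.

Each $u_i$ is a prefix of a word of $L_M$. It therefore consists of complete blocks leading from $\top$ to some node $\mu_i$, followed by $a^{p_i}$. Likewise, $v_j=a^{q_j}b\,y_j$ for a sequence $y_j$ of blocks. Let $Z_j$ be the set of nodes from which $y_j$ leads to a node outside $M$, and put $z_{ij}=p_i+q_j-T$. The crown condition says
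$$\mathit{step}(\mu_i,z_{ij})\text{ is defined and lies in }Z_j\iff i\ne j.\tag{1}$$
If all blocks of $y_j$ are $[0]$, then $Z_j=V\setminus M$. Otherwise the first nonzero block determines the node from which $y_j$ can be read. Since $Z_j$ is nonempty, we obtain
$$Z_j=V\setminus M\quad\text{or}\quad|Z_j|=1.\tag{2}$$

*Step 1: the $q_j$ are distinct, and so are the $p_i$.* Suppose that $q_j=q_{j'}$ with $j\ne j'$. Applying (1) to a third index $i$ shows that $Z_j$ and $Z_{j'}$ intersect. By (2), one contains the other, say $Z_j\subseteq Z_{j'}$. Then $u_{j'}v_j\in L_M$ implies $u_{j'}v_{j'}\in L_M$, which is false.

Suppose that $p_i=p_{i'}$ with $i\neq i'$. Then $\mu_i\ne\mu_{i'}$ by (1). For each of the five indices $j\notin\{i,i'\}$, the step $z_{ij}=z_{i'j}$ is defined at two different nodes, so it is 0. This contradicts the distinctness of the $q_j$.

*Step 2: there are a sign $\theta\in\{1,-1\}$, distinct ports $\alpha_1,\dots,\alpha_7$, and distinct ports $\beta_1,\dots,\beta_7$ such that*
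$$\theta z_{ij}=g(\alpha_i)-g(\beta_j)\quad\text{for all }i,j.\tag{3}$$
Call a vector $e_\alpha-e_\beta$ with $\alpha\ne\beta$ a *root*. For $i\ne j$, condition (1) gives $z_{ij}=g(\zeta_{ij})$, where $\zeta_{ij}$ is a root or zero.

Fix $i\ne i'$. For each of the five indices $j\notin\{i,i'\}$, we have $g(\zeta_{ij}-\zeta_{i'j})=p_i-p_{i'}\ne0$. By Lemma 11, the vector $\Delta_{ii'}=\zeta_{ij}-\zeta_{i'j}$ does not depend on $j$. Its norm is 2 or 4.

If the norm were 4, nothing would cancel in this difference. The $+1$ of $\zeta_{ij}$ would then lie in one of the at most two positive coordinates of $\Delta_{ii'}$, and its $-1$ in one of the at most two negative ones. That leaves at most four possibilities for five distinct numbers $z_{ij}$. Hence $\Delta_{ii'}$ is a root.

Lemma 11 also gives $\Delta_{i1}-\Delta_{i'1}=\Delta_{ii'}$ for distinct $i,i'\ne1$. Two roots differ by a root only if they share their positive or their negative coordinate. If distinct ordered pairs agree pairwise in some component, then they all agree in the same component. Thus there are a sign $\theta$ and distinct ports $\alpha_1,\dots,\alpha_7$ with $\theta\Delta_{i1}=e_{\alpha_i}-e_{\alpha_1}$ for all $i\neq1$. In particular,
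$$\theta(p_i-p_{i'})=g(\alpha_i)-g(\alpha_{i'})\quad\text{for all }i,i'.\tag{4}$$

Now fix $j$. By (4) and Lemma 11, the vector $\theta\zeta_{ij}-e_{\alpha_i}$ is the same for all six indices $i\ne j$. Its coordinate sum is $-1$, and its norm is 1 or 3. If the norm were 3, all six ports $\alpha_i$ would be negative coordinates of it, which is impossible. So it equals $-e_{\beta_j}$ for some port $\beta_j$. This proves (3) for $i\ne j$, and (4) extends it to $i=j$. The $\beta_j$ are distinct because the $q_j$ are.

*Step 3: all these ports belong to one rule.* Call $(i,j)$ *good* if $i\ne j$ and $\alpha_i\ne\beta_j$. Every row and every column has at least five good entries. For a good entry, $z_{ij}$ is the value of a move starting at $\mu_i$. This move is $(\alpha_i,\beta_j)$ if $\theta=1$, and $(\beta_j,\alpha_i)$ if $\theta=-1$. So $\alpha_i$ and $\beta_j$ belong to the same rule. Any two rows have a good column in common, and the claim follows.

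*Step 4: the rule is not a split.* Suppose that it is $(\nu;\nu_0,\nu_1)$. Then $\mu_i=\nu$ for all $i$. Choose indices with $\alpha_i<\alpha_j<\alpha_{i'}$. As $\alpha$ increases through the ports of the split, the node
$$\mathit{step}\bigl(\nu,\ \theta(g(\alpha)-g(\beta_j))\bigr)$$
takes the values $\nu_0,\nu,\nu_1$ on consecutive intervals, in this order or its reverse. By (1), it lies in $Z_j$ for $\alpha_i$ and $\alpha_{i'}$, but not for $\alpha_j$. Hence $\nu_0,\nu_1\in Z_j$ and $\nu\notin Z_j$. By (2), $Z_j=V\setminus M$. So $M$ contains $\nu$ but neither $\nu_0$ nor $\nu_1$, a contradiction.

*Step 5: the rule is not a join.* Suppose that it is. If $\theta=-1$, then $\mu_1$ owns five different ports of this join, which is impossible. So $\theta=1$, and $\mu_i$ owns $\alpha_i$. Let $\mu'_j$ be the owner of $\beta_j$.

For all $i,j$, the node $\mathit{step}(\mu_i,z_{ij})$ is $\mu_i\circ\mu'_j$ if $\alpha_i\ne\beta_j$, and is $\mu_i=\mu'_j$ otherwise. In both cases it lies in $M$ exactly when $\mu_i,\mu'_j\in M$.

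The good entries of column $j$ give at least five distinct elements of $Z_j$. So $Z_j=V\setminus M$ by (2). The diagonal of (1) now shows that $\mu_j,\mu'_j\in M$ for every $j$. Therefore $\mathit{step}(\mu_1,z_{12})\in M$, contrary to (1). ■

Lemmas 4, 13 and 14 combine into the main result of this section.

**Theorem 15** *Let $S$ be the sample of a network, with parameters $s$ and $d$. If the network has a model, then $\mathrm{opt}(S)\le(2T|V|+2)^7$. If it has no $s$-weak model, then $\mathrm{opt}(S)\ge2^s$.*

## 5. Hardness of inference

We use the low-error PCP of Dinur et al. (2015, Theorem 5.1 of the arXiv version), with one constraint for each random string of the verifier. The following weaker form is sufficient.

**Theorem 16 (Dinur, Harsha and Kindler)** *There are a constant $c\ge1$ and a polynomial-time algorithm that transforms every 3-CNF formula $\varphi$ of sufficiently large size $n$ into a list of at most $n^c$ constraints, on variables over an alphabet $\Gamma$, with the following properties.*

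- *Each constraint involves at most $q\le(\log\log n)^c$ variables, and $|\Gamma|^q\le n^c$.*
- *If $\varphi$ is satisfiable, then some assignment satisfies all constraints.*
- *Otherwise, no assignment satisfies more than a fraction $2^{-\log n/(\log\log n)^c}$ of them.*

**Theorem 17** *There is a constant $C$ such that the following holds for every $\delta>0$. Given a sample $S$ of size $N$ over $\{a,b\}$ with one negative example, it is NP-hard to distinguish between*
$$\mathrm{opt}(S)\le N^\delta\qquad\text{and}\qquad\mathrm{opt}(S)\ge2^{N^{1/(\log\log N)^C}}.$$

**Proof** Apply Theorem 16 to a formula $\varphi$ of sufficiently large size $n$. Let $\ell=2^\lambda$ be the largest power of two with
$$\ell\le\frac{\log n}{(\log\log n)^{2c+1}},$$
and let $s=2^\ell$. Let $r$ be least such that $k=\lambda2^r\ge c\log n$. Then $k=O(\log n)$, and both $\lambda$ and $r$ are $O(\log\log n)$.

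*The network.* Take one copy of $\mathcal R_r$ for each constraint $t$. The copies share only $\top$. For each $t$, fix a map from $\{0,1\}^k$ onto the set of assignments to the variables of $t$. Each output thus stands for a local assignment. Forbid the outputs whose local assignments violate their constraints.

Finally, add one join on the outputs of all copies, with new nodes for its pairs. Forbid $\nu\circ\nu'$ whenever the local assignments of $\nu$ and $\nu'$ disagree on a common variable.

*Its size.* We bound the number of moves that start at a node.

- At $\top$ there are at most $n^cs^r\cdot s^2$ moves, since there are at most $n^cs^r$ copies of $\mathcal R_0$.
- At any other node where a split starts, there are fewer than $s^2$.
- At an output of a copy of $\mathcal R_j$ with $j<r$, there are fewer than $s2^{m_j}$.
- At an output of a copy of $\mathcal R_r$, there are fewer than $n^c2^k$.

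Splits start at $(r+1)\lambda$ levels, joins start at $r+1$ other levels, and $m_0+\dots+m_{r-1}<k$. So the number of routes of any given length is at most
$$n^{2c}\,2^{2k}\,s^{2r+2(r+1)\lambda}.$$
This is polynomial in $n$, because $\ell(\log\log n)^2\le\log n$.

By induction on the construction, every node is the end of a route. Hence every port occurs in the last move of some route. It follows that $|V|$, $P$ and $T=O(P^{16})$ are polynomial in $n$. The fields in Lemma 9 have polynomial size too, so the network can be built in polynomial time.

Put $U=(2T|V|+2)^7$, which does not depend on $d$. Choose a polynomially bounded $d$ that is at least $n$, at least $U^{1/\delta}$, and at least the largest level. The resulting sample $S$ is computable in polynomial time, and $d\le N\le n^{O(1)}$.

*Satisfiable formulas.* Take an assignment that satisfies all constraints. In each copy, use Lemma 10 to choose a model whose only output stands for the restriction of this assignment. Add $\nu\circ\nu'$ for all ordered pairs of distinct chosen outputs. No forbidden node is included, so we have a model of the whole network. Theorem 15 gives $\mathrm{opt}(S)\le U\le N^\delta$.

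*Unsatisfiable formulas.* Suppose that the network has an $s$-weak model. By Lemma 10, it contains an output $\nu_t$ of each copy $t$. The local assignment $\omega_t$ of $\nu_t$ satisfies $t$.

For each variable, list the values that the assignments $\omega_t$ give it. Every list has fewer than $s$ entries. Otherwise $s$ of the nodes $\nu_t$ would disagree pairwise, and the final join would put a forbidden node into the weak model.

We finish with the usual rounding of lists, as in Dinur and Safra (2004). Give each variable an independent uniformly random value from its list. Each constraint is then satisfied with probability at least
$$s^{-q}\ge2^{-\log n/(\log\log n)^{c+1}}.$$
This contradicts Theorem 16. Hence there is no $s$-weak model, and $\mathrm{opt}(S)\ge2^s$ by Theorem 15. For large $n$,
$$\log s\ge\frac{\log n}{2(\log\log n)^{2c+1}}\ge\frac{\log N}{(\log\log N)^{2c+2}},$$
so we may take $C=2c+2$. ■

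We return to the conjecture. A *consistent learner* is an algorithm that maps every sample to the UA of some consistent language. It has *polynomial characteristic samples* if, for every regular $L$, there is a correctly labelled sample of size polynomial in $|\mathit{fac}(L)|$ such that the learner returns $\mathcal U_L$ on all correctly labelled samples containing it.

**Corollary 18** *Over the alphabet $\{a,b\}$, the following hold.*

1. *No consistent learner runs in time polynomial in $N$. In particular, universal automata are not polynomially characterizable.*
2. *A consistent learner that runs in time polynomial in $N+\mathrm{opt}(S)$ exists if and only if* P = NP*. In that case, there is one with polynomial characteristic samples.*

**Proof** The first claim follows from Proposition 5.

Suppose that a consistent learner runs in time $p(N+\mathrm{opt}(S))$ for an increasing polynomial $p$. Run it for $p(2N)$ steps on a sample from Theorem 17 with $\delta=1$. If $\mathrm{opt}(S)\le N$, it halts. In the other case, for large $N$, it does not have time to write down any consistent UA. Hence P = NP.

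Conversely, assume P = NP. First run the algorithm RPNI of Oncina and García (1992). It returns a consistent DFA in polynomial time, and its characteristic samples have size polynomial in the number of residuals of the target. If the language of this DFA has at most $N$ factors, return its UA, using Lemma 1.

Otherwise, for $n=1,2,\dots$, search for a consistent DFA with at most $n$ states whose language has at most $n$ factors. By Lemma 1, this is an NP search problem, and it first has a solution at $n=\mathrm{opt}(S)$. Return the UA of that solution.

A characteristic sample for $L$ consists of the one for RPNI together with any correctly labelled word of length $|\mathit{fac}(L)|$. Its size is polynomial in $|\mathit{fac}(L)|$ by Lemma 1. ■

## 6. Discussion, Conclusions and Open Problems

We have shown that, unless P = NP, knowing that a sample comes from a small UA does not enable a learner to find a consistent UA of comparable size efficiently. We close by relating this to other results.

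### 6.1. Comparison With Other Consistency Problems

Pitt and Warmuth (1993) showed that the smallest consistent DFA cannot be approximated within any polynomial of the optimum, unless P = NP. Chalermsook et al. (2014) obtained the essentially tight factor $N^{1-\gamma}$. Dumitru et al. (2026) study the case of prefix-closed samples. In all these settings, the prefix tree is a solution of linear size.

The counterpart of the prefix tree for UA is the automaton of Proposition 5, with $2^{O(\sqrt N)}$ states. Theorem 17 shows that an almost exponential loss is unavoidable, even when the optimum is much smaller than the sample.

The lower bounds depend on the hypothesis being both consistent and universal. They do not apply to the state-merging learner of García et al. (2008), which may return other nondeterministic automata. If consistency is required only in the presence of a characteristic sample, then the RPNI stage in the proof of Corollary 18, with a default output otherwise, already works in polynomial time.

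### 6.2. Comparison With MAT Learning

With a teacher, the picture is the opposite. A short argument even replaces the cubic bound of Björklund et al. (ms.) by a linear one, while keeping every hypothesis universal.

**Remark 19** *A target $L$ with $n$ factors can be learned with at most $n$ equivalence queries, each a UA with at most $n$ states. The running time, and so the number of membership queries, is polynomial in $n$ and the length of the longest counterexample.*

Indeed, run the algorithm of Angluin (1987), which produces at most $n$ DFA hypotheses by Lemma 1. For each hypothesis $H$, fix a shortest access word $u_p$ for every reachable state $p$. Generate the columns of $H$ one at a time, as in Lemma 1. For each new column, with witness $v$, ask membership queries for all words $u_pv$. A wrong entry is a counterexample to $H$, which we hand back without an equivalence query.

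As long as all entries are correct, the columns are restrictions of distinct sets $Lv^{-1}$, so at most $n$ appear. If the generation finishes, every intersection of columns is the restriction of a left side of a factor of $L$. The language of $H$ therefore has at most $n$ factors, and we submit its UA.

Thus UA are efficiently learnable from a MAT although they are not polynomially characterizable. Membership queries let a learner test the table entries that make its hypothesis large. A learner with a fixed sample has to choose those entries itself.

### 6.3. Future Research

Our bounds leave the exponent between $N^{1/(\log\log N)^C}$ and $O(\sqrt N)$. A better PCP alone would not close this gap with our construction, because its networks have $\Theta((\log\log n)^2)$ levels, and each level contributes a factor polynomial in $s$ to the number of routes. Is it NP-hard to distinguish $\mathrm{opt}(S)\le N$ from $\mathrm{opt}(S)\ge2^{N^\gamma}$ for some fixed $\gamma>0$?

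We also leave the unary case open. The letter $b$ confines each cut to a single block, and the proof of Lemma 14 relies on this.
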